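# Attaining the Minimax Risk of Subset Selection in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of $k$ out of $n$ design points for linear regression in dimension $p$, when $k$ is only a constant multiple of $p$. Known approximation guarantees stay bounded away from one in this regime. We solve the problem asymptotically for well-conditioned pools of independent random rows. Each row may have its own unknown distribution, provided that its quadratic forms concentrate and its effective rank is large. The minimax risk is the value of a new convex program, up to a factor $1+o(1)$. The classical exchange algorithm attains this risk in polynomial time, because every local optimum of bounded normalized risk is nearly a global optimum. For Bayesian regression the same holds from any starting set, without conditioning assumptions, and also for $k<p$. In contrast, on a mixture of three Gaussians, every subset of the support of the standard convex relaxation can be suboptimal by an arbitrarily large constant factor.

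**Keywords:** experimental design, A-optimality, exchange algorithm, random matrices

## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where the pool $X\in\mathbb R^{n\times p}$ has known rows $x_1,\dots,x_n$, but only $k$ responses can be measured. Least squares on a subset $S$ has risk $\sigma^2\operatorname{tr}\Sigma_S^{-1}$, where $\Sigma_S=\sum_{i\in S}x_ix_i^\top$. Wang, Yu and Singh [19] showed that nearly minimax subsets can be found by rounding the relaxation
$$\min\ \operatorname{tr}\Big(\sum_iu_ix_ix_i^\top\Big)^{-1}\quad\text{s.t.}\quad 0\le u_i\le1,\quad\sum_iu_i\le k.\tag{2}$$
Later work reduced the budget needed for a $(1+\epsilon)$-approximation to $k=\Omega(p/\epsilon)$ [1, 16, 10].

These guarantees approach optimality only as $k/p\to\infty$. When measurements are scarce, say $k=1.2p$, they neither identify the minimax risk nor show how to attain it. No comparison with (2) can do so. Even on a large Gaussian pool, its value falls short of the optimum by a factor $k/(k-p)$ (Sec. 4.2).

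We answer both questions for a broad class of random pools. Our main results are as follows.

1. The **minimax risk** is asymptotically the value of an explicit convex program in the second moments of the rows.
2. The **exchange algorithm** attains this risk up to a factor $1+o(1)$, for every fixed ratio $k/p>1$. It uses only $X$. In Bayesian regression, every ratio $k/p>0$ is allowed.
3. **Rounding (2) fails** on these pools. For $k\approx(1+\nu)p$, every subset of the support of its solution can lose a factor of order $\nu^{-1/2}$.

Table 1 compares these results with earlier ones. The earlier bounds are worst-case bounds, whereas ours use the randomness of the pool.

**Table 1.** Guarantees for selection without replacement. Here $\kappa$ is the condition number of the optimal matrix in (2), and $\gamma$ is fixed.

| Algorithm | Pool | Factor | Budget |
|---|---|---|---|
| Relaxation and greedy removal [19] | general position | $1+\epsilon$ | $k=\Omega(p^2/\epsilon)$ |
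| Relaxation and rounding [10] | arbitrary | $1+\epsilon$ | $k=\Omega(p/\epsilon)$ |
| Exchange [10] | arbitrary | $1+\epsilon$ | $k=\Omega(\sqrt\kappa\,p/\epsilon)$ |
| Exchange (Theorem 3.1) | random, well-conditioned | $1+o(1)$ | $k=\gamma p$, any $\gamma>1$ |
| Exchange, Bayesian (Theorem 3.2) | random | $1+o(1)$ | $k=\gamma p$, any $\gamma>0$ |

### 1.1 Related work

**Rounding algorithms.** Besides [1, 10, 19], Nikolov, Singh and Tantipongpipat [16] obtained the factor $k/(k-p+1)$ with replacement and proved that it is the integrality gap. See also [9]. For the Bayesian problem with $k<p$, the gap of the standard relaxation can be unbounded [11].

**Exchange algorithms.** These go back to Fedorov [7] and Mitchell [15] and are widely used. Madan, Singh, Tantipongpipat and Xie [13] showed that local optima for A-optimality can be arbitrarily bad. The closest positive result is that of Lau and Zhou [10] in Table 1. Like them, we test a local optimum against a fractional design. We take that design from a different program, whose value is asymptotically exact.

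**Random matrices.** High-dimensional limits are known for particular sketching and sampling rules [5] and for independent selection schemes [8]. Elkhalil et al. [6] use such limits as surrogate objectives for selection. Here we compete with the best subset chosen after seeing the whole pool.

The fixed-point equation that we use is known [18, 12], and concentration of quadratic forms is the standard hypothesis for Marchenko–Pastur laws [3, 21]. Our stability proof for the fixed point uses geodesic convexity, as in [20]. The new steps are the convexity of the selection problem in suitable coordinates, and its transfer to local optima of the observed objective.

## 2 Problem setup and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Throughout, $1\le k<n$.

### 2.1 Subset selection and the minimax formulation

For $\lambda\ge0$ let
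$$F_\lambda(S)=\operatorname{tr}(\Sigma_S+\lambda I)^{-1},\qquad \mathrm{OPT}_\lambda=\min_{|S|=k}F_\lambda(S),$$
with $F_0(S)=\infty$ if $\Sigma_S$ is singular. A procedure sees $X$, measures $k$ distinct rows, and returns $\hat\beta$. It may be randomized and may use earlier responses to choose later rows. The following fact is folklore.

**Proposition 2.1.** *Fix $X$ and use the loss $\|\hat\beta-\beta\|^2$. For $\lambda>0$, the optimal Bayes risk under the prior $\mathcal N(0,\sigma^2I/\lambda)$ is $\sigma^2\mathrm{OPT}_\lambda$. The minimax risk over $\beta\in\mathbb R^p$ is $\sigma^2\mathrm{OPT}_0$.*

*Proof.* However $S$ was chosen, the posterior covariance is $\sigma^2(\Sigma_S+\lambda I)^{-1}$. This gives the first claim. Letting $\lambda\downarrow0$ bounds the minimax risk from below, and least squares on an optimal subset attains the bound. □

### 2.2 Random pools

The rows are independent, with $C_i=\mathbb E\,x_ix_i^\top$ and $0<s_i=\operatorname{tr}C_i<\infty$. We choose units so that $\lambda\le1$ and
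$$\sum_{i\in S}C_i\preceq I\quad\text{whenever }|S|=k.\tag{3}$$
By convexity, $\sum_iw_iC_i\preceq I$ for all $w\in[0,1]^n$ with $\sum_iw_i\le k$. Put $L=\log(en/k)$, so that $\binom nk\le e^{Lk}$.

**Assumption 2.1.** *For some $\eta\in(0,1]$, every $i$ and every fixed $p\times p$ matrix $A$,*
$$\|C_i\|\le\eta s_i,\qquad \Pr\big[\,|x_i^\top Ax_i-\operatorname{tr}C_iA|>\eta\|A\|s_i\,\big]\le e^{-L/\eta}.$$

Necessarily $\eta\ge1/p$. The matrices $C_i$ may be chosen adversarially. They need not commute or have full rank. With $r=\min_is_i/\|C_i\|$ the smallest effective rank, three examples are:

- **Centered Gaussian rows.** Theorem B.1 gives $\eta=O((L/r)^{1/3})$. If $r\asymp p$, any pool size $n=e^{o(p)}$ is allowed.
- **Heavy tails.** Let $x_i=C_i^{1/2}g_i$, where $g_i$ has i.i.d. coordinates from a fixed law with mean zero and variance one. If $n/k$ is bounded and $r\to\infty$, we can take $\eta\to0$. This follows from Chebyshev's inequality for the off-diagonal terms and the weighted law of large numbers for the diagonal ones.
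- **Mixtures of these, with unobserved labels.** Condition on the labels.

## 3 Main results

Complete proofs are in Appendix A.

### 3.1 A convex program for the exact risk

For $M\succ0$ let $\varphi_i(M)=1/(1+\operatorname{tr}C_iM^{-1})$, and define
$$\begin{aligned}V_\lambda=\min_{w,t}\ t\quad\text{s.t.}\quad&M=\lambda I+\sum_iw_iC_i\succ0,\qquad\operatorname{tr}M^{-1}\le t,\\&0\le w_i\le\varphi_i(M),\qquad\sum_iw_i\le k-p+\lambda t.\end{aligned}\tag{4}$$
This program is convex. Indeed, $\varphi_i$ is concave because
$$\varphi_i(M)=\min_{Y\in\mathbb R^{p\times p}}\big\{(1-\operatorname{tr}C_i^{1/2}Y)^2+\operatorname{tr}Y^\top MY\big\}.$$

To see where (4) comes from, suppose that row $i$ is selected with probability $\pi_i$. Random matrix theory predicts the risk $\operatorname{tr}M^{-1}$, where $M$ is determined implicitly by $w_i=\pi_i\varphi_i(M)$. We optimize over $w$ instead of $\pi$. The number of selected rows then takes a simple form:
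$$\sum_i\frac{w_i}{\varphi_i(M)}=\sum_iw_i+p-\lambda\operatorname{tr}M^{-1}.\tag{5}$$

### 3.2 The exchange procedure

**Algorithm 1** (exchange).

1. If $\lambda>0$, start from any $k$-set $S$. If $\lambda=0$, start from $[n]$ and repeatedly delete the row that increases $F_0$ least, until $k$ rows remain [2].
2. Find $j\notin S$ minimizing $F_\lambda(S+j)$. Then find $i\in S$ minimizing $F_\lambda(S+j-i)$.
3. If $F_\lambda(S+j-i)<(1-p^{-3/2})F_\lambda(S)$, make the exchange and return to Step 2. Otherwise output $S$.

Call a $k$-set *stable* if $F_\lambda(S)<\infty$ and Steps 2 and 3 can stop at $S$. In particular, every set of finite risk that no single swap improves is stable.

For least squares we need two further conditions, with a parameter $K\ge2$.

**Assumption 3.1** (conditioning). *The observed pool satisfies $\frac knX^\top X\succeq I/K$ and $\operatorname{tr}X^\top X\le Kn$.*

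**Assumption 3.2** (strict feasibility). *For $\lambda=0$, program (4) has a feasible point with $M\succeq I/K$ and $w_i\le(1-1/K)\varphi_i(M)$ for all $i$.*

For example, take centered Gaussian rows with $kC_i\preceq I$ and $\frac kn\sum_iC_i\succeq cI$. Let $c>0$ and $k/p>1$ be fixed, and let $n/k$ exceed a large constant. Both assumptions then hold with constant $K$. The first holds with high probability by Theorems B.1 and B.3, and the second holds with $w_i=(k-p)/n$.

In the next two theorems, $\epsilon=K^{c_1}\eta^{c_2}$, where $c_1,c_2>0$ are absolute constants.

**Theorem 3.1.** *Let $\lambda=0$ and $(1+1/K)p\le k\le Kp$. Suppose that Assumption 2.1 holds and $\epsilon\le1/2$. Outside an event of probability at most $e^{-p}$, Assumption 3.1 implies the following.*

*(a) Every stable set $S$ with $F_0(S)\le2K^2p$ satisfies*
$$F_0(S)\le(1+\epsilon)\,\mathrm{OPT}_0.$$
*Algorithm 1 returns such a set after $O(p^{3/2}\log K)$ exchanges.*

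*(b) If Assumption 3.2 also holds, then $|\mathrm{OPT}_0-V_0|\le\epsilon V_0$.*

For fixed $K$ and $\eta\to0$, the minimax risk is therefore $(1+o(1))\sigma^2V_0$. Algorithm 1 followed by least squares attains it, although the algorithm never sees the $C_i$.

**Theorem 3.2.** *Let $K\ge2$, $1/K\le\lambda\le1$ and $k\le Kp$. Suppose that Assumption 2.1 holds and $\epsilon\le1/2$. With probability at least $1-e^{-p}$, every stable set $S$ satisfies*
$$(1-\epsilon)V_\lambda\le\mathrm{OPT}_\lambda\le F_\lambda(S)\le(1+\epsilon)V_\lambda,$$
*and Algorithm 1 stops after $O(p^{3/2}\log K)$ exchanges from any start.*

The proofs attach a feasible point of (4) to every subset. If that point is far from optimal, we move it slightly toward the optimum and convert the result into weights on the observed rows. The new weights lower the risk by more than stability permits. The estimates must hold for all subsets at once, since the algorithm chooses $S$ after seeing $X$.

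### 3.3 The limits of rounding

Both procedures of [19] select only rows that receive positive weight in (2). No procedure with this property can match Theorem 3.1, whatever its running time.

**Theorem 3.3.** *Fix $\nu\in(0,1/800]$. There is a sequence of pools, each made of three centered Gaussian populations, with $k/p\to1+\nu$, for which the following holds with probability tending to one. The hypotheses of Theorem 3.1 are satisfied with $K$ fixed and $\eta\to0$. Yet for every optimal solution $u^*$ of (2), every $S\subseteq\operatorname{supp}(u^*)$ with $|S|\le k$ has*
$$F_0(S)\ge\frac{\mathrm{OPT}_0}{120\sqrt\nu}.$$

## 4 Discussions

### 4.1 Computation and prediction

With rank-one updates, greedy removal costs $O(n^2p^2)$ arithmetic operations and each exchange costs $O(np^2)$. For the loss $\|Z\hat\beta-Z\beta\|^2$ with $Z^\top Z\succ0$, apply Theorem 3.1 to the rows $(Z^\top Z)^{-1/2}x_i$. The assumptions then refer to these transformed rows.

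### 4.2 Interpretable solutions

**Orthogonal strata.** Let stratum $j$ have second moment $a_jP_j$, where the $P_j$ are orthogonal projections of ranks $p_j$ that sum to $I$. If each stratum has enough rows, (4) gives
$$V_0=\frac{\big(\sum_j\sqrt{p_j/a_j}\big)^2}{k-p}.$$
Stratum $j$ first receives $p_j$ measurements. Only the remaining $k-p$ are divided by the classical square-root rule.

**A common shape.** Let $C_i=a_i\Sigma_0$ with $a_1\ge a_2\ge\cdots$. Then $M=m\Sigma_0$, and $\pi_i=w_i/\varphi_i(M)$ satisfies $\sum_i\pi_ia_i/(m+pa_i)=1$. The largest $m$ is obtained by taking the $k$ largest scales. Hence
$$V_0=\frac{\operatorname{tr}\Sigma_0^{-1}}m,\qquad\text{where }\sum_{i\le k}\frac{a_i}{m+pa_i}=1.$$
For $a_i\equiv1$ this is $\operatorname{tr}\Sigma_0^{-1}/(k-p)$. On a Gaussian pool with $n/p\to\infty$, uniform weights in (2) already give $(1+o(1))\operatorname{tr}\Sigma_0^{-1}/k$.

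### 4.3 On the conditions

The condition on the effective rank cannot be dropped from the risk formula. For three copies of each coordinate vector and $k=2p$, we have $\mathrm{OPT}_0=p/2$ but $V_0\ge p$.

The exponent $c_2$ in our proof is small and has not been optimized. The bounds should not be read as numerical guarantees for moderate $p$. Our method also leaves the following problem open.

**Open question 1.** *Can the minimax risk on a Gaussian pool be attained in polynomial time when $k=p$, or when the test matrix $Z$ has bounded rank?*

## A Technical proofs

In Secs. A.1–A.3, Assumption 2.1 holds, $k\le Kp$, and $\lambda\in(0,1]$ unless stated otherwise. We write $a\lesssim b$ if $a\le(K/\lambda)^cb$ for an absolute constant $c$, and $a=O_*(b)$ if $|a|\lesssim b$. The notation $O_K(b)$ allows only a factor $K^c$.

### A.1 Deterministic equivalents

**Lemma A.1.** *(a) Let $\chi$ be either $1$ or $\mathbf 1\{\|x_i\|^2\le2s_i\}$. For every fixed $A$,*
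$$\mathbb E|\chi\,x_i^\top Ax_i-\operatorname{tr}C_iA|\le4\eta\|A\|s_i.$$

*(b) Suppose $|\xi|\le\kappa(\eta d+b\mathbf 1_{\mathcal B})$, where $\kappa>0$, $d\ge0$, $b\in[0,1]$ and $\Pr[\mathcal B]\le3e^{-L/\eta}$. Then $\mathbb E\exp(L|\xi|/(\kappa\eta))\le e^{Ld+3b}$.*

*Proof.* (a) Let $\mathcal B$ be the event that the deviation in Assumption 2.1 occurs for $A$ or for $I$. Then $\Pr[\mathcal B]\le2e^{-1/\eta}\le\eta$. Off $\mathcal B$, we have $\chi=1$ and the error is at most $\eta\|A\|s_i$. On $\mathcal B$, use
$$\mathbb E\|x_i\|^2\mathbf 1_{\mathcal B}\le s_i-(1-\eta)^2s_i\le2\eta s_i.$$

(b) This follows from $e^{bL/\eta}-1\le be^{L/\eta}$. □

**Lemma A.2.** *Let $D_i\succeq0$ with $\sum_iD_i\preceq2I$, and put*
$$\mathcal M(Y)=\lambda I+\sum_i\frac{D_i}{1+\operatorname{tr}D_iY}.$$
*There is a unique $Q\succ0$ with $Q^{-1}=\mathcal M(Q)$. If $I/3\preceq Y\preceq I/\lambda$, then*
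$$\|Y-Q\|_F^2\lesssim\|\mathcal M(Y)-Y^{-1}\|_1.$$

*Proof.* The function
$$\Psi(Y)=\lambda\operatorname{tr}Y-\log\det Y+\sum_i\log(1+\operatorname{tr}D_iY)$$
has gradient $\mathcal M(Y)-Y^{-1}$ and attains its minimum on the positive definite cone. So a solution $Q$ exists. Every solution lies between $I/3$ and $I/\lambda$.

Write $Y=Q^{1/2}e^HQ^{1/2}$ with $H$ symmetric. The eigenvalues of $e^H$ lie in $[\lambda/3,3/\lambda]$. Put $\psi(t)=\Psi(Q^{1/2}e^{tH}Q^{1/2})$. The determinant term is affine in $t$. Each term in the last sum is the logarithm of a nonnegative combination of exponentials, hence convex. Since $\psi'(0)=0$,
$$\psi'(1)\ge\lambda\operatorname{tr}QH(e^H-I)\gtrsim\|e^H-I\|_F^2\gtrsim\|Y-Q\|_F^2.$$
On the other hand,
$$\psi'(1)=\operatorname{tr}\big[(\mathcal M(Y)-Y^{-1})Q^{1/2}He^HQ^{1/2}\big]\lesssim\|\mathcal M(Y)-Y^{-1}\|_1.$$
This proves the inequality, and uniqueness follows from it. □

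The next lemma has a failure probability small enough for a union bound over all subsets.

**Lemma A.3.** *Fix a $k$-set $S$ and $u\in[0,1]^n$ with $\sum_iu_iC_i\preceq2I$. Let $\chi_i=1$ for $i\in S$ and $\chi_i=\mathbf 1\{\|x_i\|^2\le2s_i\}$ otherwise. Put*
$$z_i=\sqrt{u_i}\chi_ix_i,\qquad D_i=u_iC_i,\qquad G=\Big(\lambda I+\sum_iz_iz_i^\top\Big)^{-1},$$
*and let $Q$ be as in Lemma A.2. Fix $\omega\in[0,1]^S$ and a symmetric $A$ with $\|A\|\le1$. With probability at least $1-e^{-5LKp}$,*
$$\Phi:=\operatorname{tr}AG+\sum_{i\in S}\omega_iz_i^\top Gz_i=\operatorname{tr}AQ+\sum_{i\in S}\frac{\omega_i\operatorname{tr}D_iQ}{1+\operatorname{tr}D_iQ}+O_*(\eta^{1/4}p).$$

*Proof.* Set $\omega_i=0$ off $S$. Let $d_i=\operatorname{tr}D_i$, so that $\sum_id_i\le2p$, and ignore indices with $d_i=0$. Let $G_i$ be $G$ with $z_i$ omitted, and let $\tau_i=1/(1+z_i^\top G_iz_i)$. The Sherman–Morrison formula gives
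$$Gz_i=\tau_iG_iz_i,\qquad G_i\succeq G,\qquad\operatorname{tr}(G_i-G)\le\min\{\lambda^{-1},\lambda^{-2}\|z_i\|^2\}.\tag{6}$$

*Step 1: concentration.* Put $N_i=A+\sum_{l\ne i}\omega_lz_lz_l^\top$ and $B_i=\omega_iG_i-G_iN_iG_i$. Then
$$\Phi=\operatorname{tr}N_iG_i+\frac{z_i^\top B_iz_i}{1+z_i^\top G_iz_i}.$$
Since $\pm N_i\preceq G_i^{-1}/\lambda$, we have $\pm B_i\preceq2G_i/\lambda$. Define
$$\xi_i=\frac{z_i^\top B_iz_i}{1+z_i^\top G_iz_i}-\frac{\operatorname{tr}D_iB_i}{1+\operatorname{tr}D_iG_i},$$
so that $\Phi-\xi_i$ does not depend on $x_i$.

Let $\kappa=6/\lambda^2$. Let $b_i=1$ on $S$ and $b_i=\min\{1,d_i\}$ off $S$. The bound on $B_i$ and the truncation give $|\xi_i|\le\kappa b_i$ always. Now condition on the other rows. Unless the deviation in Assumption 2.1 occurs for one of $B_i$, $G_i$ or $I$, we have $|\xi_i|\le\kappa\eta d_i$. So Lemma A.1(b) applies conditionally.

Let $\mathcal F_i$ be generated by the first $i$ rows. The $i$th martingale difference of $\Phi$ is $\mathbb E[\xi_i|\mathcal F_i]-\mathbb E[\xi_i|\mathcal F_{i-1}]$. Jensen's inequality, applied to both terms, gives
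$$\mathbb E\exp\Big(\pm\frac{L}{\kappa\eta}(\Phi-\mathbb E\Phi)\Big)\le\exp\Big(2\sum_i(Ld_i+3b_i)\Big)\le e^{14LKp}.$$
Hence $|\Phi-\mathbb E\Phi|\le20\kappa\eta Kp$ with the required probability.

*Step 2: quadratic forms.* Let $\bar G=\mathbb EG$. Operator convexity of the inverse gives $\bar G\succeq I/3$. Let $v_i=\operatorname{Var}(\operatorname{tr}D_iG)$. By Theorem B.2, (6) and $\|D_i\|\le\eta d_i$,
$$\sum_i\frac{v_i}{d_i}\le\frac\eta\lambda\sum_{i,j}\mathbb E\operatorname{tr}D_i(G_j-G)\le\frac{4\eta p}{\lambda^3}.$$
By Cauchy–Schwarz, $\sum_i\sqrt{v_i}\lesssim\sqrt\eta\,p$. Together with Lemma A.1(a) and (6), this shows that
$$\rho_i:=\mathbb E|z_i^\top G_iz_i-\operatorname{tr}D_i\bar G|\quad\text{satisfies}\quad\sum_i\rho_i\lesssim\sqrt\eta\,p.\tag{7}$$

*Step 3: the mean.* Let $\bar\tau_i=1/(1+\operatorname{tr}D_i\bar G)$ and $Y=\mathcal M(\bar G)^{-1}$. Then $\bar\tau_id_i\le3$ and $\mathbb E|\tau_i-\bar\tau_i|\le\bar\tau_i\rho_i$. With $H_i=YAG_i$, the resolvent identity gives
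$$\operatorname{tr}A(G-Y)=\sum_i\Big[\bar\tau_i\operatorname{tr}D_iYA(G-G_i)+(\bar\tau_i-\tau_i)\operatorname{tr}D_iH_i+\tau_i(\operatorname{tr}D_iH_i-z_i^\top H_iz_i)\Big].$$
The three terms have expected absolute values $O_*(\eta d_i)$, $O_*(\rho_i)$ and $O_*(\eta d_i)$. This holds for every symmetric $A$ of norm at most one, so $\|\bar G-Y\|_1\lesssim\sqrt\eta\,p$. Next,
$$\|\mathcal M(Y)-Y^{-1}\|_1\le\sum_id_i\bar\tau_i|\operatorname{tr}D_i(Y-\bar G)|\le6\|Y-\bar G\|_1.$$
Lemma A.2 and $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$ now give $\|\bar G-Q\|_1\lesssim\eta^{1/4}p$. Finally, $z_i^\top Gz_i=1-\tau_i$, and
$$\sum_i\mathbb E\Big|\tau_i-\frac1{1+\operatorname{tr}D_iQ}\Big|\le\sum_i\rho_i+2\|\bar G-Q\|_1.$$
With (7), this identifies $\mathbb E\Phi$ to the stated accuracy. □

### A.2 From a threshold condition to global optimality

For a $k$-set $S$ and $G=(\Sigma_S+\lambda I)^{-1}$, call $\theta\ge0$ a *threshold* if
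$$x_j^\top G^2x_j\le\theta(1+x_j^\top Gx_j)\quad\text{for all }j\notin S.$$
This says that adding a row lowers $F_\lambda$ by at most $\theta$. The *defect*
$$e_\lambda=\sum_{i\in S}\big[\theta(1-x_i^\top Gx_i)-x_i^\top G^2x_i\big]_+$$
vanishes if deleting any row raises $F_\lambda$ by at least $\theta$.

**Proposition A.1.** *Fix $\Lambda\ge1$, and suppose $\alpha:=\eta^{1/8}\le\lambda/4$. Then $V_\lambda\ge p/2$. With probability at least $1-e^{-p}$, every $k$-set $S$ satisfies*
$$F_\lambda(S)\ge V_\lambda-O_*(\alpha p),\tag{8}$$
*and, for each of its thresholds $\theta\le1/\lambda$,*
$$F_\lambda(S)\le V_\lambda+O_*(\alpha p)+8\Lambda e_\lambda+11\,\theta\Lambda^{-1/3}\operatorname{tr}G^2.\tag{9}$$

The last two terms of (9) carry no hidden power of $1/\lambda$. This is what will let us reach $\lambda=0$.

*Proof.* Let $(w^*,V_\lambda)$ be optimal in (4), with matrix $M^*$. Since $(0,p/\lambda)$ is feasible, $\sum_iw_i^*\le k$. By (3), $\lambda I\preceq M^*\preceq2I$, so $V_\lambda\ge p/2$.

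Fix $S$. All objects in Steps 1–4 depend only on $S$ and the $C_i$, and are therefore deterministic.

*Step 1: the feasible point of $S$.* Let $Q=M^{-1}$ be given by Lemma A.2 for $D_i=\mathbf 1_S(i)C_i$. Put $\delta_i=\operatorname{tr}C_iQ$ and $w_i=\mathbf 1_S(i)/(1+\delta_i)$. Then $M=\lambda I+\sum_iw_iC_i\preceq2I$. By (5), the point $(w,\operatorname{tr}Q)$ is feasible in (4). In particular,
$$\operatorname{tr}Q\ge V_\lambda.\tag{10}$$

*Step 2: a move toward the optimum.* Let
$$(w',M',t')=(1-\alpha)(w,M,\operatorname{tr}Q)+\alpha(w^*,M^*,V_\lambda).$$
Put $Q'=M'^{-1}$, $\delta_i'=\operatorname{tr}C_iQ'$ and $\pi_i=w_i'(1+\delta_i')$. The new point is feasible because (4) is convex. Hence $\pi_i\le1$ and $\operatorname{tr}Q'\le t'$, and (5) gives
$$\sum_i\pi_i-k\le\lambda(t'-\operatorname{tr}Q').\tag{11}$$
Define
$$u_i=\frac{w_i'}{w_i'+1-\pi_i}\in[0,1].$$
Then $u_i/(1+u_i\delta_i')=w_i'$. Thus $Q'$ solves the fixed-point equation for $D_i=u_iC_i$.

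For $j\notin S$, the relations $w_j'=\alpha w_j^*\le\alpha\varphi_j(M^*)$ and $M^*\preceq(2/\lambda)M'$ give $\pi_j\le2\alpha/\lambda\le1/2$. So $u_j\le2\alpha w_j^*$. Also $w_j^*s_j\le2$, because $M^*\preceq2I$. It follows that
$$\sum_{j\notin S}u_jC_j\preceq2\alpha I,\qquad\max_{j\notin S}u_js_j\le1,\qquad\sum_{j\notin S}\pi_j\le\alpha(k+p/\lambda).\tag{12}$$
In particular, Lemmas A.2 and A.3 apply to $u$.

*Step 3: the cost of the move.* Since $(1-\alpha)M\preceq M'\preceq(1+2\alpha/\lambda)M$, the ratio $(1+\delta_i)/(1+\delta_i')$ and its reciprocal are both $1+O_*(\alpha)$. For $j\notin S$,
$$u_j(1+\delta_j)\le\frac{\pi_j}{1-\pi_j}\cdot\frac{1+\delta_j}{1+\delta_j'}\le\pi_j(1+O_*(\alpha)).$$
For $i\in S$, we have $w_i'\ge(1-\alpha)w_i$, so $1-\pi_i\lesssim\alpha$. Hence
$$(1-u_i)w_i=\frac{1-\pi_i}{\pi_i\frac{1+\delta_i}{1+\delta_i'}+(1+\delta_i)(1-\pi_i)}\ge1-\pi_i-O_*\big(\alpha^2(1+\delta_i)\big).$$
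Sum these bounds, using (11), (12) and $\sum_{i\in S}(1+\delta_i)\le k+p/\lambda$. We obtain
$$\Delta:=\sum_{j\notin S}u_j(1+\delta_j)-\sum_{i\in S}(1-u_i)w_i\le\lambda(t'-\operatorname{tr}Q')+O_*(\alpha^2p).\tag{13}$$

*Step 4: bounds that are free of $\lambda$.* Let $q_i=\operatorname{tr}C_iQ^2$. Operator convexity gives
$$Q'\succeq Q-\alpha Q(M^*-M)Q\succeq Q-2\alpha Q^2.$$
Also $Q\preceq2Q^2$, so $\delta_i\le2q_i$. For $i\in S$ we therefore have
$$1-u_i\le\frac1{w_i'}-1-\delta_i'\le2\alpha(1+\delta_i)+\delta_i-\delta_i'\le2\alpha+6\alpha q_i.$$
Let $S_0=\{i\in S:q_i\le\Lambda\}$. Then $1-u_i\le8\alpha\Lambda$ on $S_0$, and $1-u_i\le8\alpha q_i$ on $S\setminus S_0$.

Put $N=\sum_{i\in S\setminus S_0}w_iC_i\preceq M$. Since $w_is_i\le2$ and $\sum_{i\in S}q_i\le\operatorname{tr}Q^2$,
$$\operatorname{tr}N\le2|S\setminus S_0|\le\frac2\Lambda\operatorname{tr}Q^2,\qquad\operatorname{tr}NQ^3\le\operatorname{tr}Q^2.$$
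Hölder's inequality gives $\operatorname{tr}NQ^2\le(\operatorname{tr}N)^{1/3}(\operatorname{tr}NQ^3)^{2/3}$. Consequently,
$$\sum_{i\in S\setminus S_0}(1-u_i)w_i\le8\alpha\operatorname{tr}NQ^2\le11\alpha\Lambda^{-1/3}\operatorname{tr}Q^2.\tag{14}$$

*Step 5: transfer to the observed rows.* Let $G'$ be the matrix called $G$ in Lemma A.3 for the weights $u$. Let $A=\sum_{j\notin S}u_jC_j$. Write $\approx$ for equality up to $O_*(\alpha^2p)$. Lemma A.3, applied to $\mathbf 1_S$ and to $u$, gives
$$\operatorname{tr}G\approx\operatorname{tr}Q,\qquad\operatorname{tr}G'\approx\operatorname{tr}Q',\qquad\operatorname{tr}QG\approx\operatorname{tr}Q^2,\qquad\operatorname{tr}AG\approx\sum_{j\notin S}u_j\delta_j,$$
$$\sum_{i\in S_0}(1-u_i)(1-x_i^\top Gx_i)\approx\sum_{i\in S_0}(1-u_i)w_i.$$
We also need
$$\sum_{j\notin S}u_j\chi_jx_j^\top Gx_j\approx\operatorname{tr}AG.$$
To prove it, condition on the rows in $S$. The variables $u_j(\chi_jx_j^\top Gx_j-\operatorname{tr}C_jG)$, for $j\notin S$, are then independent. By (12), they satisfy Lemma A.1(b) with $\kappa=2/\lambda$ and $b=d=u_js_j$. Multiplying their exponential moments and applying Markov's inequality gives the claim.

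Each of these six estimates fails with probability at most $e^{-5LKp}$. There are at most $e^{LKp}$ sets $S$. So all the estimates hold for all $S$ with probability at least $1-e^{-p}$. On this event, (10) proves (8). Moreover, $2\operatorname{tr}QG\le\operatorname{tr}Q^2+\operatorname{tr}G^2$ gives
$$\operatorname{tr}Q^2\le\operatorname{tr}G^2+O_*(\alpha^2p).\tag{15}$$

*Step 6: conclusion.* By convexity of the trace of the inverse,
$$\operatorname{tr}G'\ge\operatorname{tr}G-\sum_{j\notin S}u_j\chi_jx_j^\top G^2x_j+\sum_{i\in S_0}(1-u_i)x_i^\top G^2x_i,$$
where we dropped the nonnegative terms from $S\setminus S_0$. Bound the first sum using the threshold, and the second using the defect and $1-u_i\le8\alpha\Lambda$. Step 5 and (14) then give
$$\operatorname{tr}Q\le\operatorname{tr}Q'+\theta\Delta+8\alpha\Lambda e_\lambda+11\alpha\theta\Lambda^{-1/3}\operatorname{tr}Q^2+O_*(\alpha^2p).$$
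Since $\theta\lambda\le1$ and $t'\ge\operatorname{tr}Q'$, (13) shows that $\operatorname{tr}Q'+\theta\Delta\le t'+O_*(\alpha^2p)$. Finally, $\operatorname{tr}Q-t'=\alpha(\operatorname{tr}Q-V_\lambda)$. Dividing by $\alpha$, and using (15) and $\operatorname{tr}G\approx\operatorname{tr}Q$, proves (9). □

### A.3 Proofs of the results for the exchange procedure

**Lemma A.4.** *Let $\lambda\ge0$, let $S$ be stable, and put $F=F_\lambda(S)$. Its smallest threshold $\theta$ satisfies*
$$e_\lambda\le kFp^{-3/2}+2\sqrt{\theta F}+\theta.$$
*If $\lambda>0$, then $\theta\le1/\lambda$. If $\lambda=0$, then $\theta\le F/(k+1-p)+Fp^{-3/2}$.*

*Proof.* Let $j$ be the row chosen in Step 2. The inverse for $S+j$ is $G_+=G-hh^\top$, where $h=Gx_j/(1+x_j^\top Gx_j)^{1/2}$. We have $\|h\|^2=\theta\le\|G\|$ and $h^\top\Sigma_Sh\le1$. Stability and the Sherman–Morrison formula give
$$x_i^\top G_+^2x_i\ge(\theta-Fp^{-3/2})(1-x_i^\top G_+x_i)\quad\text{for all }i\in S+j.\tag{16}$$
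This includes the case where deleting $i$ makes the matrix singular, since the right side is then zero. For $\lambda=0$, summing (16) proves the bound on $\theta$.

For $i\in S$, use $G_+\preceq G$ and $\|G_+x_i\|\le\|Gx_i\|+\sqrt\theta\,|h^\top x_i|$ in (16). The $i$th term of the defect is at most
$$Fp^{-3/2}+2\sqrt\theta\,\|Gx_i\|\,|h^\top x_i|+\theta(h^\top x_i)^2.$$
Sum over $i\in S$, using Cauchy–Schwarz and $\sum_{i\in S}\|Gx_i\|^2\le F$. □

*Proof of Theorem 3.2.* Since $F\le Kp$ and $\theta\le K$, Lemma A.4 gives $e_\lambda=O_K(\sqrt p)$. Apply Proposition A.1 with $\Lambda=p^{3/8}$. Its hypothesis on $\alpha$ follows from $\epsilon\le1/2$. All error terms are $O_K(\eta^{1/8}p+p^{7/8})$. The bounds follow because $\eta\ge1/p$ and $V_\lambda\ge p/2$.

The objective starts at most $Kp$ and stays at least $p/4$. Each exchange reduces it by a factor $1-p^{-3/2}$, which bounds the number of exchanges. □

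*Proof of Theorem 3.1(a).* By Theorem B.5 and Assumption 3.1, the initial set has
$$F_0\le\frac n{k-p}\cdot\frac{Kkp}n\le2K^2p.$$
So the output is a stable set satisfying the same bound.

Let $S$ be any such set, and put $F=F_0(S)$ and $G_0=\Sigma_S^{-1}$. Lemma A.4 gives a threshold $\theta=O_K(1)$ with $e_0=O_K(\sqrt p)$.

We first control the small eigenvalues of $\Sigma_S$. Let $T=\operatorname{tr}(X^\top XG_0^2)$. Summing the threshold inequalities and using Cauchy–Schwarz,
$$T\le F+\theta n+\theta\operatorname{tr}(X^\top XG_0)\le F+\theta n+\theta\sqrt{KnT}.$$
Hence $T=O_K(n)$, and Assumption 3.1 gives
$$\operatorname{tr}G_0^2\le KkT/n=O_K(p).\tag{17}$$

Now take $\lambda=\eta^c$, with $0<c\le1/16$ an absolute constant to be fixed. Let $G=(\Sigma_S+\lambda I)^{-1}$. If $\mu_l\le\mu_l'$ are the ordered eigenvalues of $\Sigma_S$ and $\Sigma_{S+j}$, then
$$F_\lambda(S)-F_\lambda(S+j)=\sum_l\Big(\frac1{\mu_l+\lambda}-\frac1{\mu_l'+\lambda}\Big)$$
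is nonincreasing in $\lambda$. So $\theta$ remains a threshold at $\lambda$. By (17) and $\lambda\ge p^{-1/2}$, its defect satisfies
$$\begin{aligned}e_\lambda&\le e_0+\theta\operatorname{tr}\Sigma_S(G_0-G)+\operatorname{tr}\Sigma_S(G_0^2-G^2)\\&\le e_0+\theta\lambda F+2\lambda\operatorname{tr}G_0^2=O_K(\lambda p).\end{aligned}$$
Similarly, $F-F_\lambda(S)\le\lambda\operatorname{tr}G_0^2=O_K(\lambda p)$.

For suitable $c_1,c_2$, the condition $\epsilon\le1/2$ ensures $\alpha\le\lambda/4$ and $\theta\lambda\le1$. Proposition A.1 with $\Lambda=\lambda^{-3/4}$ then gives
$$V_\lambda-O_*(\eta^{1/8}p)\le\mathrm{OPT}_\lambda\le\mathrm{OPT}_0\le F\le V_\lambda+O_*(\eta^{1/8}p)+O_K(\lambda^{1/4}p).\tag{18}$$
Choose $c$ so small that the $O_*$ terms are $O_K(\lambda^{1/4}p)$. Since $V_\lambda\ge p/2$, this proves the approximation bound. It also gives $\mathrm{OPT}_0\ge p/4$, which bounds the number of exchanges. □

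*Proof of Theorem 3.1(b).* By (18), it suffices to compare $V_\lambda$ with $V_0$. A feasible pair $(w,t)$ at $0$ is feasible at $\lambda$. So $V_\lambda\le V_0\le Kp$, the last bound coming from Assumption 3.2.

For the converse, let $(w^\circ,M^\circ)$ be the point in Assumption 3.2, and let $(w^*,M^*)$ be optimal at $\lambda$. Put $\gamma=(2K^3\lambda)^{1/2}\le1/2$ and $\zeta=\gamma/(2K^2)=K\lambda/\gamma$. Define
$$w=(1-\gamma)w^*+\gamma w^\circ,\qquad\widetilde M=(1-\gamma)M^*+\gamma M^\circ.$$
We use that $\varphi_i$ is monotone and that $\varphi_i(aM)\ge a\varphi_i(M)$ for $0<a\le1$. Since $M^\circ\succeq\widetilde M/(2K)$, concavity gives
$$w_i\le\varphi_i(\widetilde M)-\frac\gamma K\varphi_i(M^\circ)\le(1-\zeta)\varphi_i(\widetilde M).$$
Since $\widetilde M\succeq\gamma I/K$, the matrix $M=\sum_iw_iC_i$ satisfies $M\succeq\widetilde M-\lambda I\succeq(1-\zeta)\widetilde M$. Hence $w_i\le\varphi_i(M)$. Also,
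$$\sum_iw_i\le k-p+\lambda V_\lambda\le(1+K^2\lambda)(k-p).$$
So $w/(1+K^2\lambda)$ is feasible at $0$, and
$$V_0\le\frac{1+K^2\lambda}{(1-\gamma)(1-\zeta)}V_\lambda=\big(1+O_K(\sqrt\lambda)\big)V_\lambda.\qquad\square$$

### A.4 Proof of Theorem 3.3

In this section, constants may depend on $\nu$, and random statements hold with probability tending to one as $d\to\infty$.

Let $p=2d$, $m=\lceil(1+\nu)d\rceil$ and $k=2m$. Put $a=16\nu^2$ and $b=\sqrt{800\nu}$, so that $a\le b\le1$. Let $P_1,P_2$ project onto the first and last $d$ coordinates. The pool has three types of centered Gaussian rows:

- $m$ rows of type 1, with covariance $P_1/d$;
- $m$ rows of type 2, with covariance $P_2/d$;
- $d^3$ rows of type 3, with covariance $\Gamma=(aP_1+bP_2)/d$.

After halving all rows, this is an instance of the Gaussian example in Sec. 3.2, with $\eta=O((\log d/d)^{1/3})$. The same is true of the subpool of types 1 and 3. Rescaling changes $\mathrm{OPT}_0$ and $V_0$ by the same factor, so we keep the original scale.

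For the full pool, the weights $w_i=(m-d)/m$ on types 1 and 2 are feasible in (4). They give $V_0\le2d^2/(m-d)$.

For the subpool, the second block of every feasible $M$ is at most $(2b(m-d)/d)I$. So its value is at least $d^2/(2b(m-d))$.

By Theorem 3.1(b), avoiding type 2 loses a factor of at least $(1-o(1))/(4b)>1/(120\sqrt\nu)$. It remains to prove that (2) gives zero weight to every row of type 2.

*Step 1: an idealized relaxation.* Minimize
$$\operatorname{tr}\Big(\sum_{\text{type 1}}u_ix_ix_i^\top+v\Gamma\Big)^{-1}\quad\text{over}\quad u\in[0,1]^m,\ v\ge0,\ \sum_iu_i+v\le k.$$
Let $\bar Q$ be the inverse at an optimum $(\bar u,\bar v)$, and put $\bar\mu=\operatorname{tr}\Gamma\bar Q^2$. The budget is exhausted, so $d\le\bar v\le4d$. Thus $\bar Q$ is block diagonal, $\|\bar Q\|\le1/a$, and its second block is at most $I/b$. In particular, $\bar\mu=O(1)$.

Let $W$ be the first block of $\sum_{\text{type 1}}x_ix_i^\top$. By Theorem B.4, the sum over the first $d$ of these rows has at least $(\sqrt{3a}/\pi-o(1))d>2.1\nu d$ eigenvalues in $[0,a]$. By interlacing, $W$ has at least $\nu d$ such eigenvalues. The first block of $\bar Q^{-1}$ is at most $W+4aI$, so
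$$\bar\mu\ge\frac ad\cdot\frac{\nu d}{25a^2}=\frac2{b^2}.\tag{19}$$

*Step 2: the relaxation on the subpool.* Let $R(k')$ be the value of (2) on types 1 and 3 with budget $k'$. At budget $k$, let $\Sigma_*=Q_*^{-1}$ be the optimal matrix and $\mu$ a Lagrange multiplier of the budget constraint. We use two facts about type 3.

(i) Every row has $x_j^\top\bar Q^2x_j\le\bar\mu+d^{-1/3}$. This follows from Theorem B.1, since these rows are independent of $\bar Q$.

(ii) After deleting any set of at most $k$ rows, the empirical second moment lies between $(1-O(1/d))\Gamma$ and $(1+O(1/d))\Gamma$. This follows from Theorem B.3 and the bound $\max_j\|\Gamma^{-1/2}x_j\|^2\le2p$.

Keep $\bar u$ and spread the mass $\bar v-sd$ uniformly over type 3. By (ii), for $0\le s\le1/2$,
$$R(k-sd)\le\operatorname{tr}\bar Q+sd\bar\mu+O(s^2d+1).\tag{20}$$
First-order optimality of $(\bar u,\bar v)$ and (i) give $\operatorname{tr}\bar Q^2\Sigma_*\le\operatorname{tr}\bar Q+O(d^{2/3})$. Combine this with (20) at $s=0$ and the identity
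$$\|\Sigma_*^{1/2}(Q_*-\bar Q)\|_F^2=\operatorname{tr}Q_*-2\operatorname{tr}\bar Q+\operatorname{tr}\bar Q^2\Sigma_*.$$
We find that $R(k)\ge\operatorname{tr}\bar Q-O(d^{2/3})$, and that the left side of the identity is $O(d^{2/3})$. Therefore
$$\|Q_*-\bar Q\|_1\le(\operatorname{tr}Q_*)^{1/2}\,O(d^{1/3})=O(d^{5/6}).$$
Duality gives $R(k-sd)\ge R(k)+\mu sd$. Taking $s=d^{-1/6}$ in (20) yields $\mu\le\bar\mu+O(d^{-1/6})$.

By the KKT conditions, $x_j^\top Q_*^2x_j\le\mu$ for all rows except at most $k$ rows of weight one. Averaging over type 3 and using (ii) gives $\operatorname{tr}\Gamma Q_*^2\le\mu+O(1/d)$. Since $\|\Gamma\bar Q\|=O(1/d)$,
$$\|(Q_*-\bar Q)\Gamma^{1/2}\|_F^2=\operatorname{tr}\Gamma Q_*^2-\bar\mu-2\operatorname{tr}\Gamma\bar Q(Q_*-\bar Q)\le\mu-\bar\mu+O(d^{-1/6}).$$
Hence $\mu=\bar\mu+o(1)$, and the left side is $O(d^{-1/6})$.

*Step 3: type 2 is excluded.* The rows of type 2 are independent of $Q_*$ and $\bar Q$, and their covariance is at most $\Gamma/b$. By Theorem B.1, all of them satisfy
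$$\|x\|=1+o(1),\qquad\|(Q_*-\bar Q)x\|^2=O(d^{-1/6}\log d).$$
With (19), this gives
$$x^\top Q_*^2x\le b^{-2}+o(1)\le\bar\mu/2+o(1)<\mu.$$
So the solution on the subpool, extended by zeros, satisfies the KKT conditions of (2) on the full pool. The multipliers of the constraints $u_j\ge0$ are strictly positive on type 2. By complementary slackness, every optimal solution vanishes there. □

## B Some standard results

**Theorem B.1** (Hanson–Wright inequality, [17]). *There is an absolute constant $c>0$ such that, for $g\sim\mathcal N(0,I)$, any matrix $B$ and any $t>0$,*
$$\Pr\big[\,|g^\top Bg-\operatorname{tr}B|>t\,\big]\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

**Theorem B.2** (Efron–Stein inequality, [4]). *Let $Z$ and $Z_1,\dots,Z_n$ be square-integrable functions of $n$ independent variables, where $Z_j$ does not depend on the $j$th variable. Then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.*

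**Theorem B.3** (covariance estimation, see [17]). *Let $g_1,\dots,g_N\in\mathbb R^p$ be independent centered Gaussian vectors with covariances at most $I$, where $N\ge p$. With probability at least $1-2e^{-p}$,*
$$\Big\|\frac1N\sum_i(g_ig_i^\top-\mathbb Eg_ig_i^\top)\Big\|=O\big(\sqrt{p/N}\big).$$

**Theorem B.4** (Marchenko–Pastur law, [14]). *Let $Y$ be a $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. The empirical spectral distribution of $Y^\top Y$ converges weakly in probability to the law with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$.*

**Theorem B.5** (greedy removal, [2, Theorem 3.1]). *If $X$ has full column rank and $k\ge p$, the set $S$ produced by greedy removal satisfies*
$$F_0(S)\le\frac{n-p+1}{k-p+1}\operatorname{tr}(X^\top X)^{-1}.$$
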